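# The Polynomial-Time Breakdown Point of Robust Regression under Subset Strong Convexity and Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial corruption of the responses a polynomial-time algorithm can tolerate when the design is only known to satisfy subset strong convexity and smoothness conditions. Fan, Ng and Hu relaxed these conditions for hard thresholding by repeatedly adjusting the mean of a Gaussian prior. We also adjust its covariance, by a maximum-entropy rule, and obtain an algorithm called REEF. For every condition in a class containing all finite systems of whitened subset bounds, we prove a dichotomy. Either REEF list-decodes every design satisfying the condition, or every relaxation of the condition is as hard as detecting a negative Wishart spike below the spectral threshold. REEF returns a single accurate estimate whenever the parameter is stably identifiable. With $k$ corruptions, the threshold for the whitened smoothness constant at level $2k$ lies between $0.896$ and $0.897$. The sharp threshold of $L_1$ regression is $0.828$, and that of exhaustive search is $1$. Under weak subset convexity, REEF tolerates about $7/4$ times as many corruptions as $L_1$ regression can guarantee. All recovery guarantees are deterministic and unconditional.

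## 1 Introduction

A few wrong responses can move a least-squares fit arbitrarily far. In robust least-squares regression (RLSR), we receive covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses $y\in\mathbb R^n$, at most $k$ of which have been altered. The natural estimator minimizes the trimmed loss
$$\mathcal L(w)=\min_{|S|\le k}\Big(\sum_{i\notin S}(y_i-x_i^Tw)^2\Big)^{1/2},$$
which is intractable in general. The largest ratio $k/n$ that an algorithm withstands is its breakdown point.

Under an oblivious adversarial attack, the corruptions are chosen without looking at the data. Bhatia et al. [4] gave the consistent estimator CRR for this case, and Suggala et al. [5] allowed the corrupted fraction to approach one. Chen and d'Orsi [6] showed that some spreadness of the design is necessary here, and that spreadness is hard to certify.

Under an adaptive adversarial attack, the opponent sees everything. For Gaussian designs, Dwork et al. [7] and Karmalkar and Price [8] showed that $L_1$ regression breaks down at $0.239$. Sum-of-squares methods [9, 10] tolerate more, given many samples and certifiable anti-concentration. Diakonikolas et al. [11] proved computational barriers for the error rate, again for Gaussian designs.

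For fixed designs, the standard assumptions are the subset strong convexity (SSC) and subset strong smoothness (SSS) properties of Bhatia et al. [3], with constants $\lambda_m$ and $\Lambda_m$. Fan, Ng and Hu [1], building on [2], proposed the framework REWRAP, which reruns a robust algorithm with a Gaussian prior centered at the last estimate. Their algorithm CORALS weakens the requirement $\Lambda_{2k}/\lambda_n<1/2$ that they state for CRR. The best polynomial-time guarantee of this kind that we know is $\Lambda_{2k}/\lambda_n<2\sqrt2-2$. It holds for $L_1$ decoding [12] by a theorem of Cai and Zhang [13], and it is sharp for that method [13, 14]. This leaves open how far any framework can weaken the SSC/SSS requirements.

We answer this question by following a direction suggested in [1], namely using a richer prior. Our algorithm updates both the mean and the covariance. If it ever fails to make progress, its state yields a finite object that we call a decoy. Conversely, every decoy yields a family of hard regression problems.

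Several ideas are borrowed. Turning the failure of one algorithm into hardness for all is the strategy of Raghavendra [16]. Our refinement argument is in the spirit of weak regularity [17] and multicalibration [18]. Searching a few eigenvectors follows [19], and spreading a solution by an entropy-like objective appears in [9, 10]. The lower bound combines moment matching [20] with the quiet planting of Bandeira, Kunisky and Wein [15].

**Contribution:** We give one algorithm that, assuming the Wishart conjecture, is optimal for every SSC/SSS condition up to arbitrarily small slack. The result covers unique recovery and list decoding beyond the unique-recovery radius. We evaluate the threshold in the main cases and show, unconditionally, that it exceeds the sharp threshold of $L_1$ regression.

**Paper Organization:** Section 2 defines design conditions and decoys. Section 3 describes the algorithm, and Section 4 states the recovery and hardness theorems. Section 5 evaluates the thresholds, and Section 6 concludes. The proofs are in the appendices.

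## 2 Problem Formulation

Let $X$ have rank $d$, let $V=\{X^Tw:w\in\mathbb R^d\}$, and let $P$ be the orthogonal projection onto $V$. The data satisfy
$$y=X^Tw^*+b^*+\epsilon,\qquad \|b^*\|_0\le k, \tag{1}$$
where $k\ge1$ and the vectors $b^*,\epsilon$ are otherwise arbitrary. We write $\|\cdot\|$ for the $L^2$ or operator norm, and $G$ for an independent standard normal variable. Running times count real arithmetic operations, with eigendecomposition as a polynomial-time primitive.

For a function $f$ on a finite measure space and a real $m>0$, the energy of its largest part of measure $m$ is
$$T_m(f)=\sup_{0\le g\le1,\ \int g\le m}\int gf^2=\min_{\tau\ge0}\Big\{m\tau^2+\int(f^2-\tau^2)_+\Big\}. \tag{2}$$
Vectors carry the counting measure. We will often use two facts: $\sqrt{T_m}$ is a seminorm bounded by $\|\cdot\|$, and $T_m\le T_{m'}\le(m'/m)T_m$ for $m\le m'$.

**Definition 1 (SSC and SSS constants).** As in [3], let
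$$\lambda_m=\min_{|S|=m}\lambda_{\min}(X_SX_S^T),\qquad \Lambda_m=\max_{|S|=m}\lambda_{\max}(X_SX_S^T).$$
The whitened constant is $\theta_m(X)=\max_{v\in V\setminus\{0\}}T_m(v)/\|v\|^2$.

For integer $m\le n$, we have $\theta_m\le\Lambda_m/\lambda_n$ and $\theta_m\le\Lambda_m/(\Lambda_m+\lambda_{n-m})$. Reparametrizing so that $XX^T=I$ gives $\Lambda_m=\theta_m$ and $\lambda_{n-m}=1-\theta_m$. So, after whitening, both properties are upper bounds on the numbers $\theta_m$.

**Definition 2 (Design condition).** A condition $\mathcal C$ consists of $N\in[1,\infty]$, levels $t_1,\dots,t_L>0$, and a nonempty set $\mathcal K\subseteq[0,1]^L$. The pair $(X,k)$ satisfies $\mathcal C$ if $n\le Nk$ and every nonzero $v\in V$ has signature
$$\operatorname{sig}(v)=\big(T_{t_\ell k}(v)/\|v\|^2\big)_{\ell\le L}\in\mathcal K .$$

A system of bounds $\theta_{t_\ell k}(X)\le\theta^{(\ell)}$ corresponds to the box $\mathcal K=\prod_\ell[0,\theta^{(\ell)}]$. The number $1/N$ is a lower bound on the corruption ratio $k/n$, and $N=\infty$ leaves that ratio free.

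**Definition 3 (Decoy).** A decoy for $\mathcal C$ is a finite list of classes. Class $j$ has a weight $\pi_j>0$ and a finitely supported real random variable $B_j$. The $B_j$ are not all constant, and
$$\sum_j\pi_j\le N,\qquad\sum_j\pi_j\Pr(B_j\ne0)\le1 .$$
Put $Z_j=B_j-\mathbb EB_j$ and $s_j^2=\operatorname{Var}B_j$. For $a^2+c^2=1$, let $F_{a,c}$ equal $aZ_j+cs_jG$ on class $j$, whose probability space is given total measure $\pi_j$. Its signature is
$$\operatorname{sig}(F_{a,c})=\big(T_{t_\ell}(F_{a,c})/\|F_{a,c}\|^2\big)_{\ell\le L}.$$
The *margin* of $\mathcal C$ is
$$\Delta(\mathcal C)=\inf_{\text{decoys}}\ \max_{a^2+c^2=1}\operatorname{dist}_\infty\big(\operatorname{sig}(F_{a,c}),\mathcal K\big).$$

A decoy describes about $\pi_jk$ samples whose corruptions have law $B_j$. The signal $Z_j$ is hidden among Gaussian directions $s_jG$ with the same first two moments. The margin does not involve $n$, $d$ or $k$.

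## 3 Methodology

Section 3.1 describes the covariance update, and Section 3.2 the mean update. Section 3.3 compares the result with CORALS. Throughout, $1/\eta\ge3$ is an integer and $\zeta=\eta^8$.

### 3.1 Maximum-Entropy Prior Search

At an estimate $w$, we see the residual $r=y-X^Tw$ and want a direction correlated with the error $e=X^T(w^*-w)$. Let $\sigma$ be a guess for $\|e\|/\sqrt k$.

If $|r_i|\le\sigma/\eta$, let $\bar r_i$ be $r_i$ rounded toward zero to a multiple of $\eta\sigma$, and let $u_i=r_i-\bar r_i$. Otherwise let $\bar r_i=u_i=0$. The *cells* of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ are the nonempty level sets of
$$i\mapsto\Big(\bar r_i,\ \min\big\{\lfloor\sqrt{\Sigma_{ii}}/\eta\rfloor,\ \eta^{-2}\big\}\Big).$$
There are at most $6\eta^{-4}$ cells. The entropy objective is $H(\Sigma)=\sum_i\log(1+\Sigma_{ii})$.

> **Algorithm 1. MEPS$(r,\sigma)$: Maximum-Entropy Prior Search**
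>
> 1. Set $\mathcal P_1=\{\Sigma\succeq0:\ \Sigma=P\Sigma P,\ \operatorname{tr}\Sigma=k\}$. Record $u$.
> 2. For $j=1,\dots,\zeta^{-2}+1$:
>    - Find $\Sigma_j\in\mathcal P_j$ maximizing $H$ to within $\zeta^2/4$.
>    - Record the indicator of each cell of $\Sigma_j$. Also record the vectors of an orthonormal eigenbasis of $\Sigma_j$ whose eigenvalues exceed $\zeta k$.
>    - Branch over all guesses $g_A\in\{0,\zeta k,2\zeta k,\dots,k\}$, one for each cell $A$.
>    - Let $\mathcal P_{j+1}$ consist of those $\Sigma\in\mathcal P_j$ with $\langle\Sigma,\Sigma_j\rangle\le3\zeta k^2$ and $|\sum_{i\in A}\Sigma_{ii}-g_A|\le\zeta k$ for every cell $A$.
> 3. Return all nonzero vectors recorded on any branch, scaled to unit length.

The convex programs are solved by the ellipsoid method. A branch is abandoned if the solver fails within its polynomial time budget. The numbers of programs and of returned vectors are bounded in terms of $\eta$ alone.

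### 3.2 Robust Estimation by Entropy-Maximizing Refinement

> **Algorithm 2. REEF: Robust Estimation by Entropy-maximizing reFinement**
>
> - **HALVE$(w,R)$.** Start from the set $\{w\}$ and repeat the following $4/\zeta$ times. For every current member $w'$ and every $z\in\mathrm{MEPS}(y-X^Tw',R/\sqrt k)$, add the two points $w'\pm\frac12\sqrt\zeta R\,(XX^T)^{-1}Xz$.
> - **LIST$(w,R,I)$.** Start from $\{w\}$. For $i=0,\dots,I-1$, replace the set by the union of HALVE$(w',2^{-i}R)$ over its members $w'$.
> - **ESTIMATE$(\gamma,I)$.** Start from $w=0$ and repeat $I$ times, stopping if $\mathcal L(w)=0$. Replace $w$ by a minimizer of $\mathcal L$ over LIST$\big(w,\ 2\mathcal L(w)/\sqrt\gamma,\ \lceil\log_2(4/\sqrt\gamma)\rceil\big)$.

### 3.3 Relationship Between REEF and CORALS

Both algorithms search around the previous estimate. CORALS keeps the prior covariance fixed. REEF requires each new covariance to agree with all earlier guesses about where the error lies, and to be nearly orthogonal to all earlier covariances.

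If no recorded direction is useful, an average of these covariances defines a Gaussian vector in $V$ that imitates the error on every cell. The design condition then constrains every mixture of this vector with the error. The analysis of $L_1$ regression uses the condition only on the error itself, and the extra constraints are the source of the improvement.

## 4 Theoretical Analysis

We first show that a positive margin suffices. The algorithm never has to verify the condition.

**Theorem 1 (Recovery).** *Suppose $\Delta(\mathcal C)>0$. There are constants $\eta,C$, depending only on $\mathcal C$, such that the following holds for every $(X,k)$ satisfying $\mathcal C$.*

*(a) LIST$(0,R,I)$ returns at most $C^I$ vectors in time $C^In^{O(1)}$. For every representation (1) with $\|X^Tw^*\|\le R$, one of them satisfies*
$$\|X^T(\hat w-w^*)\|\le\max\{2^{-I}R,\ \|\epsilon\|/\eta\}.$$

*(b) If also $\theta_{2k}(X)\le1-\gamma$ with $\gamma>0$, then ESTIMATE$(\gamma,I)$ runs in time $C'In^{O(1)}$ and returns $\hat w$ with*
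$$\|X^T(\hat w-w^*)\|\le C'\big(\|\epsilon\|+2^{-I}\|y\|\big).$$
*Here $C'$ depends only on $\mathcal C$ and $\gamma$. The exponents of $n$ are absolute constants.*

Every stable estimator needs the extra assumption in (b). Indeed, a nearly $2k$-sparse vector in $V$ gives two distant parameters that explain the same responses with little noise.

The converse rests on the following hypothesis.

**Conjecture W (Negatively spiked Wishart model).** Fix $\rho,\beta\in(0,1)$ and let $d=\lfloor\rho n\rfloor$. Split $[n]$ into finitely many known blocks of fixed proportions. Give each block a fixed, finitely supported law with mean $0$ and variance $1$, and draw the entries of $x\in\mathbb R^n$ independently from these laws. No randomized polynomial-time test distinguishes the following two cases with error $o(1)$:

- $n-d$ independent samples from $\mathcal N(0,I)$;
- $n-d$ independent samples from $\mathcal N(0,I-\beta xx^T/n)$, or from $\mathcal N(0,I)$ if $\beta\|x\|^2\ge n$.

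These parameters are below the spectral threshold, since $\beta^2<1<n/(n-d)$. For one block, this hardness was put forward and supported by a low-degree bound in [15]. Appendix C extends that bound to several blocks.

**Theorem 2 (Hardness).** *Suppose some decoy has all its signatures in the interior of $\mathcal K$ relative to $[0,1]^L$. Assume Conjecture W. Then there is $c_0>0$ such that, for every $\nu>0$, no randomized polynomial-time algorithm solves the following task with probability $2/3$ on all inputs.*

*The input is $(X,k)$ satisfying $\mathcal C$ with $XX^T=I$, a radius $R$, and responses (1) with $\|w^*\|\le R$, $\|y\|\le R/c_0$ and $\|\epsilon\|\le\nu R$. The task is to output a list containing a point within $c_0R$ of $w^*$.*

Taking $\nu$ small shows that both guarantees of Theorem 1 are then unattainable, whatever their constants.

**Corollary 3 (Dichotomy).** *Let $\mathcal C^\delta$ be obtained by replacing $\mathcal K$ with its $\delta$-neighborhood. Every condition $\mathcal C$ falls into one of two cases.*

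1. *If $\Delta(\mathcal C)>0$, then Theorem 1 applies to $\mathcal C^\delta$ for all $\delta<\Delta(\mathcal C)$.*
2. *If $\Delta(\mathcal C)=0$, then Theorem 2 applies to $\mathcal C^\delta$ for all $\delta>0$.*

*Proof.* In the first case, $\Delta(\mathcal C^\delta)\ge\Delta(\mathcal C)-\delta$. In the second, some decoy has all its signatures within $\delta/2$ of $\mathcal K$. ∎

## 5 Values of the Threshold

Consider the single bound $\theta_{tk}(X)\le\theta$, with $N=\infty$, and define
$$\theta^*(t)=\inf_{\text{decoys}}\ \max_{a^2+c^2=1}\frac{T_t(F_{a,c})}{\|F_{a,c}\|^2}.$$
Theorem 1 applies when $\theta<\theta^*(t)$, and Theorem 2 applies when $\theta>\theta^*(t)$. For $t\ge2$, Theorem 1(b) applies with $\gamma=1-\theta$.

**Theorem 4 (Explicit thresholds).**

*(a) $0.896<\theta^*(2)<0.897$.*

*(b) For all $t>1$, $\ \dfrac{0.139}{t+1}\le1-\theta^*(t)\le\dfrac{0.143}{t-1}$.*

*(c) $\theta^*(1)\ge0.65$.*

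The decoys used in (a) and (b) have one class. The corresponding hardness statements therefore need only the one-block conjecture of [15].

### 5.1 Baseline Algorithms

Cai and Zhang [13] proved that, for $t\ge4/3$, $\ell_1$ minimization recovers all $k$-sparse vectors when the restricted isometry constant of order $tk$ is below $\sqrt{(t-1)/t}$. For integer $tk$, the matrix $\sqrt{2/(2-\theta)}\,(I-P)$ has constant at most $\theta/(2-\theta)$. Hence $L_1$ regression succeeds when
$$1-\theta>(\sqrt t-\sqrt{t-1})^2 .$$
This is sharp. The method fails for a single covariate with $k$ entries equal to $M$ and just under $Mk$ entries equal to $1$. For $M=t-1+\sqrt{t(t-1)}$ and large $k$, this design approaches equality.

For CORALS, put $\xi=\Lambda_{2k}/\lambda_n$ and let $\tau$ be its penalty. The first condition in [1, Section 4] forces $\tau/(\lambda_n+\tau)>1-1/(2\xi)$. Since $\Lambda_k\ge\Lambda_{2k}/2$, the second then gives $(1+2^{-1/2})(2\xi-1)<\sqrt\xi$. Thus $\xi<0.76$.

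### 5.2 Recovery Effects

| Method | Admissible $\theta_{2k}$ |
|---|---|
| CRR, condition stated in [1] | below $0.5$ |
| CORALS, conditions stated in [1] | at best below $0.76$ |
| $L_1$ regression | below $0.828\ldots$, sharp for the method |
| **REEF** | **below $0.896\ldots$, sharp for polynomial time under Conjecture W** |
| Exhaustive search | below $1$ |

Part (b) can be read as a breakdown point. Suppose we know only that a whitened design has $\lambda_{n-m}\ge\gamma$, with $\gamma$ small. To first order in $\gamma$, $L_1$ regression is guaranteed to tolerate $4\gamma m$ corruptions, and REEF tolerates $6.99\gamma m$. Under Conjecture W, no efficient algorithm tolerates $7.2\gamma m$ on all such designs, although exhaustive search tolerates $m/2$.

Part (c) goes beyond unique recovery. A covariate with $2k$ equal nonzero entries has $\theta_k=1/2$ and is not identifiable. REEF nevertheless list-decodes all designs with $\theta_k\le\theta$, for any fixed $\theta<0.65$.

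## 6 Conclusion

Adjusting both the mean and the covariance of a Gaussian prior exceeds the sharp guarantee of $L_1$ regression. Under Conjecture W, it reaches the polynomial-time limit for every SSC/SSS condition.

Three limitations remain. The constants in REEF are very large, so we make no claim of practicality and report no experiments. The hard instances contain arbitrarily small but nonzero dense noise. Conditions exactly on the boundary are not decided. A practical algorithm with the same threshold, and hardness from a worst-case assumption, are natural next goals.

## A. SSC/SSS Guarantees for Gaussian Vectors

For $\mu,s\in\mathbb R^n$, let $f[\mu,s]$ be the function $(i,G)\mapsto\mu_i+s_iG$. Its domain carries the product of counting measure and the standard normal law, so $\|f[\mu,s]\|^2=\|\mu\|^2+\|s\|^2$.

**Lemma 5.** *Let $v\sim\mathcal N(\mu,\Sigma)$, $s_i=\sqrt{\Sigma_{ii}}$ and $E=\|\mu\|^2+\|s\|^2$. If $\|\Sigma\|\le\kappa E$ with $0<\kappa\le1$, then for every $m>0$,*
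$$\mathbb E\,\big|T_m(v)-T_m(f[\mu,s])\big|\le5\kappa^{1/3}E .$$

*Proof.* Write $f=f[\mu,s]$ and $\Phi_\tau(v)=m\tau^2+\sum_i(v_i^2-\tau^2)_+$. By (2),
$$T_m(v)=\min_\tau\Phi_\tau(v),\qquad T_m(f)=\min_\tau\mathbb E\Phi_\tau\le E.$$
Since $\|\nabla\Phi_\tau\|\le2\|v\|$, the Gaussian Poincaré inequality gives $\operatorname{Var}\Phi_\tau\le4\kappa E^2$.

Put $J=\lceil\kappa^{-1/3}\rceil$. Consider the $J$ values of $\tau$ with $m\tau^2\in\{E/J,2E/J,\dots,E\}$, together with a minimizer of $\mathbb E\Phi_\tau$. Let $D$ be the largest value of $|\Phi_\tau-\mathbb E\Phi_\tau|$ among them. Then
$$\mathbb ED\le2E\sqrt{(J+1)\kappa}\le4\kappa^{1/3}E,\qquad T_m(v)\le T_m(f)+D.$$

If $m\tau^2>E$, then $\Phi_\tau(v)>T_m(f)$. Otherwise, rounding $\tau$ up to the grid increases $\Phi_\tau$ by at most $E/J$. Hence $T_m(v)\ge T_m(f)-D-E/J$. ∎

The case $m=n$ controls $\|v\|^2$.

## B. Proofs for REEF

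**Lemma 6 (Progress).** *Suppose $\Delta(\mathcal C)>0$, the pair $(X,k)$ satisfies $\mathcal C$, and $\eta$ is small enough in terms of $\mathcal C$. Let $\sigma>0$ and $r=e+b+\epsilon$, where*
$$e\in V,\qquad\|b\|_0\le k,\qquad\|\epsilon\|\le\eta\|e\|,\qquad\tfrac12\sigma\sqrt k\le\|e\|\le\sigma\sqrt k .$$
*Then MEPS$(r,\sigma)$ returns some $z$ with $\langle z,e\rangle^2>\zeta\|e\|^2$.*

*Proof.* Rescale so that $\|e\|^2=k$ and $\sigma\in[1,2]$. Suppose, for a contradiction, that
$$\langle z,e\rangle^2\le\zeta k\quad\text{for every returned }z. \tag{3}$$
We construct a decoy whose signatures are all within $O(\sqrt\eta)$ of $\mathcal K$. Implied constants depend only on $\mathcal C$.

**Step 1: the correct branch.** Follow the branch on which each $g_A$ is a multiple of $\zeta k$ nearest to $\|e_A\|^2$. Splitting the spectrum of $\Sigma_j$ at $\zeta k$ and using (3) gives $e^T\Sigma_je\le2\zeta k^2$.

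So $ee^T$ lies in every $\mathcal P_j$, with slack at least $\zeta k^2$ in each inner-product constraint and $\zeta k/2$ in each cell constraint. Mixing it with $kP/d$ shows that $\mathcal P_j$ contains a ball of radius $k(\zeta/n)^{O(1)}$ in the affine hull of $\mathcal P_1$. The ellipsoid method therefore succeeds in polynomial time throughout this branch.

Near-optimality implies
$$\langle\nabla H(\Sigma_j),\Sigma-\Sigma_j\rangle\le\zeta k\qquad(\Sigma\in\mathcal P_j). \tag{4}$$
Indeed, $H$ has second derivative at least $-2k^2$ along the segment from $\Sigma_j$ to $\Sigma$. If (4) failed, moving a fraction $\zeta/(2k)$ along it would gain more than $\zeta^2/4$.

**Step 2: a covariance that imitates the error.** Let $Q=1/\zeta$. The numbers $h_j=\max_{\mathcal P_j}H$ are nonincreasing and lie in $[0,k]$. Hence $h_j-h_{j+Q}\le\zeta k$ for some $j\le Q^2+1-Q$. Fix this $j$. From now on, cells are those of $\Sigma_j$. Put
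$$\Sigma=\frac1Q\sum_{l=1}^Q\Sigma_{j+l}\in\mathcal P_{j+1},\qquad s_i=\sqrt{\Sigma_{ii}} .$$
The inner-product constraints give $\|\Sigma\|_F^2\le k^2/Q+3\zeta k^2$. Together with the cell constraints and the concavity of $H$, this yields
$$\|\Sigma\|\le2\eta^4k,\qquad\big|\|s_A\|^2-\|e_A\|^2\big|\le2\zeta k,\qquad H(\Sigma)\ge H(\Sigma_j)-2\zeta k. \tag{5}$$

**Step 3: the variances are nearly constant on cells.** Put $q_i=(\Sigma_j)_{ii}$ and $\xi_i=(s_i^2-q_i)/(1+q_i)>-1$, and let $\psi(\xi)=\xi-\log(1+\xi)$. By (4) and (5),
$$\sum_i\psi(\xi_i)=\langle\nabla H(\Sigma_j),\Sigma-\Sigma_j\rangle+H(\Sigma_j)-H(\Sigma)\le3\zeta k .$$
The function $\psi$ is convex, satisfies $\psi(\xi)\ge\psi(|\xi|)$, and is at least $\xi^2/4$ on $[0,1]$. Therefore $|\xi|\le\xi_0+4\psi(\xi)/\xi_0$ for all $\xi_0\in(0,1]$.

Let $\Omega=\{i:q_i\ge\eta^{-2}\}$. This is a union of cells, and $|\Omega|\le\eta^2k$. For $i\notin\Omega$, taking $\xi_0=\eta^4/2$ gives $|s_i^2-q_i|\le\eta^2+16\eta^{-6}\psi(\xi_i)$. Thus
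$$|s_i-\sqrt{q_i}|\le\eta+p_i,\qquad\text{where }p_i=4\eta^{-3}\sqrt{\psi(\xi_i)}\text{ and }\|p\|\le7\eta\sqrt k .$$

Let $\bar s$ and $\bar p$ replace $s$ and $p$ by their root mean squares on each cell. On a cell outside $\Omega$, all $\sqrt{q_i}$ are within $\eta$ of one nonnegative constant. Hence $|s_i-\bar s_i|\le4\eta+p_i+\bar p_i$ there. So, outside $\Omega$, we can write $s-\bar s=\delta+\delta'$ with
$$\|\delta\|_\infty\le4\eta,\qquad\|\delta\|\le2\sqrt k,\qquad\|\delta'\|\le14\eta\sqrt k.$$
For $m=t_\ell k$, Cauchy–Schwarz gives $T_m(f[0,\delta])\le(3m\sum_i\delta_i^4)^{1/2}=O(\eta k)$. Also $T_m(f[0,\delta'])\le\|\delta'\|^2$.

To handle $\Omega$, note that every $f$ satisfies
$$T_m(f)\le\|f1_\Omega\|^2+T_m(f1_{\Omega^c})\le T_{m+|\Omega|}(f)\le(1+\eta^2/t_\ell)\,T_m(f).$$
The functions $f[ae,cs]$ and $f[ae,c\bar s]$ have equal energy on $\Omega$. The triangle inequality for $\sqrt{T_m}$ on $\Omega^c$ now gives, for $a^2+c^2=1$,
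$$\big|T_m(f[ae,cs])-T_m(f[ae,c\bar s])\big|=O(\sqrt\eta\,k). \tag{6}$$

**Step 4: the decoy.** Let $S=\operatorname{supp}b\cup\{i:|r_i|>\sigma/\eta\}$. Outside $\operatorname{supp}b$ we have $r=e+\epsilon$, so $|S|\le k':=(1+4\eta^2)k$.

Rounding toward zero gives $|u_i|\le\min\{2\eta,|r_i|\}$ and $u_i^2\le u_ir_i$. In particular $\|u\|\le\|e+\epsilon\|+2\eta\sqrt k\le2\sqrt k$. By (3),
$$\sum_{i\notin\operatorname{supp}b}u_i^2\le|\langle u,e\rangle|+2\eta\sqrt k\,\|e\|+\|u\|\|\epsilon\|\le6\eta k .$$
Define $e''=\bar r$ outside $S$ and $e''=e$ on $S$. Outside $S$ we have $e-e''=u-\epsilon$, so $\|e''-e\|=O(\sqrt{\eta k})$.

Let $\Pi$ average over cells, and put $e'=e''-\Pi e''$. Applying (3) to the cell indicators gives $\|\Pi e\|^2\le6\eta^4k$. Hence $\|e'-e\|=O(\sqrt{\eta k})$, and in particular $e'\ne0$.

Make each cell $A$ a class of weight $|A|/k'$. Its random variable is $e''_i-\bar r_i$, with $i$ uniform in $A$. This variable vanishes outside $S$, and the total weight is $n/k'\le N$, so we have a decoy.

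Because $\bar r$ is constant on cells, the centered variable is $e'_i$. Its standard deviation is $\tilde s_i=\|e'_A\|/\sqrt{|A|}$. By (5),
$$\|\tilde s-\bar s\|\le\|e'-e\|+\Big(\sum_A\big|\|e_A\|^2-\|s_A\|^2\big|\Big)^{1/2}=O(\sqrt{\eta k}).$$
Combining these bounds with (6) gives
$$\operatorname{sig}(F_{a,c})_\ell=\frac{T_{t_\ell k'}(f[ae',c\tilde s])}{\|e'\|^2}=\frac{T_{t_\ell k}(f[ae,cs])}{k}+O(\sqrt\eta). \tag{7}$$

**Step 5: contradiction.** Fix $(a,c)$. A sample $v\sim\mathcal N(ae,c^2\Sigma)$ lies in $V$. Apply Lemma 5 with $\kappa=2\eta^4$ at the levels $t_1k,\dots,t_Lk,n$. Some realization has all $L+1$ deviations of size $O(\eta k)$.

The signature of this realization belongs to $\mathcal K$. By (7), it is within $O(\sqrt\eta)$ of $\operatorname{sig}(F_{a,c})$. Since $(a,c)$ was arbitrary, $\Delta(\mathcal C)=O(\sqrt\eta)$. This is false for small $\eta$. ∎

**Proof of Theorem 1.** (a) Suppose a member of the set in HALVE$(w,R)$ has error $e$ with
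$$\max\{R/2,\|\epsilon\|/\eta\}<\|e\|\le R.$$
Put $h=\sqrt\zeta R/2$. By Lemma 6, up to sign some returned $z$ has $\langle z,e\rangle>h$. The corresponding new point has squared error
$$\|e-hPz\|^2\le\|e\|^2-h^2=\|e\|^2-\zeta R^2/4 .$$
This cannot happen $4/\zeta$ times in a row while the error stays above $R/2$. So if the initial error is at most $R$, HALVE returns a point with error at most $\max\{R/2,\|\epsilon\|/\eta\}$.

Points are never discarded, so induction on $I$ proves the error bound. The same argument works from any starting point whose error is at most $R$. Each call to HALVE solves a bounded number of convex programs and returns a bounded number of points.

(b) Deleting at most $2k$ coordinates from the error $e$ of $w$ leaves norm at least $\sqrt\gamma\|e\|$. Hence
$$\sqrt\gamma\,\|e\|-\|\epsilon\|\le\mathcal L(w)\le\|e\|+\|\epsilon\|. \tag{8}$$
If $\mathcal L(w)\ge\|\epsilon\|$, then $2\mathcal L(w)/\sqrt\gamma$ bounds $\|e\|$. By (a) and (8), the next iterate $w^+$ satisfies
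$$\mathcal L(w^+)\le\tfrac12\mathcal L(w)+2\|\epsilon\|/\eta .$$
If $\mathcal L(w)<\|\epsilon\|$, the same bound holds because $w$ stays in the list. After $I$ rounds, $\mathcal L\le2^{-I}\|y\|+4\|\epsilon\|/\eta$, and (8) completes the proof. ∎

## C. Proofs of the Lower Bounds

We use the standard fact [21, Corollary 5.35] that the singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+s$ of $\sqrt{n_1}$ with probability at least $1-2e^{-s^2/2}$.

**Proof of Theorem 2.** Delete the classes with $s_j=0$, which changes no signature. Let $\pi=\sum_j\pi_j$. Use Conjecture W with block proportions $\pi_j/\pi$ and laws $Z_j/s_j$. We choose $\rho\le1/2$ small, and then $\beta$ close to $1$.

**The instance.** Let $U$ be the $d$-dimensional orthogonal complement of the samples. Let $D$ be diagonal with entry $s_j$ on block $j$. Take the rows of $X$ to be an orthonormal basis of $V=DU$, and set
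$$y_i=-\mathbb EB_j\ \text{ on block }j,\qquad k=\lceil n/\pi+n^{2/3}\rceil,\qquad R=2\|D\|\sqrt n .$$
Then $n\le Nk$ and $\|y\|=O(R)$.

**The planted case has the form (1).** All claims about this case hold with probability $1-o(1)$. We have $y=Dx-B$, where $B$ has independent entries with the laws $B_j$. Thus $\|B\|_0\le k$. Condition on an $x$ for which this holds and whose frequencies in each block are within $o(1)$ of their expectations.

Write $\hat x=x/\|x\|$. The sample matrix is $Y+\sqrt\lambda\,g\hat x^T$, where $\lambda=1-\beta+o(1)$. Here $Y$ is a standard Gaussian map from $x^\perp$ to $\mathbb R^{n-d}$, and $g$ is an independent standard Gaussian vector. Therefore
$$U=W\oplus\operatorname{span}(x+h),\qquad W=\ker Y\subset x^\perp,\qquad h=-\sqrt\lambda\,\|x\|\,Y^+g .$$
Since $\sigma_{\min}(Y)\ge\rho\sqrt n/3$ and $\|g\|\le\sqrt n$, we have $\|h\|\le4\rho^{-1}\sqrt{(1-\beta)n}$.

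So (1) holds with $X^Tw^*=D(x+h)$, $b^*=-B$ and $\epsilon=-Dh$. For $\beta$ close to $1$, we have $\|w^*\|\le R$ and $\|\epsilon\|\le\nu R$.

**The planted design satisfies $\mathcal C$.** The space $W$ is a uniformly random $(d-1)$-dimensional subspace of $x^\perp$. Realize it as the projection onto $x^\perp$ of the range of a standard Gaussian $n\times(d-1)$ matrix $\Gamma$. We have $\|\Gamma\|\le3\sqrt n$ and $\|\Gamma^T\hat x\|\le2\sqrt{\rho n}$. Up to scaling, every nonzero vector of $V$ is therefore within $\|D\|(\|h\|+2\sqrt{\rho n})$ of some
$$v_{a,z}=D(ax+\Gamma z),\qquad a^2+\|z\|^2=1 .$$

Fix $(a,z)$ and a level $t=t_\ell$. Put $c=\|z\|$, and let $s$ be the diagonal of $D$. Then $v_{a,z}\sim\mathcal N(aDx,c^2D^2)$. The distribution of $f[aDx,cs]$ is within factors $1\pm o(1)$ of $k$ times that of $F_{a,c}$. By Lemma 5, the median of $\sqrt{T_{tk}(v_{a,z})}$ is $\sqrt{kT_t(F_{a,c})}+o(\sqrt n)$, uniformly in $(a,z)$.

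For fixed $\delta>0$, Gaussian concentration now gives
$$\Pr\Big(\big|\sqrt{T_{tk}(v_{a,z})}-\sqrt{kT_t(F_{a,c})}\big|>\delta\sqrt n\Big)\le2e^{-\delta^2n/(3\|D\|^2)} .$$
The same bound compares $\|v_{a,z}\|$ with $\sqrt k\|F_{a,c}\|$.

All these quantities are $O(\sqrt n)$-Lipschitz in $(a,z)$, and the unit sphere has a $\delta$-net of size $(3/\delta)^d$. For small $\rho$, a union bound makes the comparisons uniform, with error $O(\delta\sqrt n)$.

Decreasing $\rho$ and then $1-\beta$, we conclude that every signature in $V$ is within $O(\delta)$ of a signature of the decoy. The latter form a compact subset of the interior of $\mathcal K$. So $(X,k)$ satisfies $\mathcal C$ when $\delta$ is small.

**The test.** Let $\mathcal A$ be the union of the supports of the laws $Z_j/s_j$, and put $\delta_0=1/(8|\mathcal A|^2)$. Choose $c_0\le\delta_0/(16\|D\|\|D^{-1}\|)$ small enough that $\|y\|\le R/c_0$.

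Run the supposed algorithm $n$ times, within its time bound. For each output $\hat w$, round $\hat u=D^{-1}X^T\hat w\in U$ to a nearest $x'\in\mathcal A^n$. Declare "planted" if some output has $x'\ne0$ and $\|\hat u-x'\|\le\delta_0\|x'\|$.

In the planted case, for $\beta$ close to $1$, some output satisfies
$$\|\hat u-x\|\le\|D^{-1}\|c_0R+\|h\|\le\delta_0\sqrt n/4.$$
Then $\|\hat u-x'\|\le\delta_0\sqrt n/4$ and $\|x'\|\ge\sqrt n/2$, so the test accepts.

In the null case, $U$ is uniformly random. For fixed $x'\neq0$, with independent chi-square variables,
$$\Pr\big(\operatorname{dist}(x',U)\le\delta_0\|x'\|\big)\le\Pr\big(\chi^2_{n-d}\le2\delta_0^2\chi^2_d\big)\le\mathbb E\,e^{\chi_d^2/4-\chi^2_{n-d}/(8\delta_0^2)}\le(4\delta_0)^{n/2}.$$
A union bound over $\mathcal A^n$ shows that the test accepts with probability at most $2^{-n/2}$. This contradicts Conjecture W. ∎

The next result adapts the calculation of [15] to several blocks. It is evidence for Conjecture W and is not used elsewhere.

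**Proposition 7.** *In the setting of Conjecture W, there is $c>0$ such that the projection of the likelihood ratio onto polynomials of degree at most $cn$ has bounded $L^2$ norm under the null.*

*Proof.* Given $x$ with $\beta\|x\|^2<n$, the likelihood ratio of one sample $g$ is
$$\sum_{l\ge0}\binom{2l}{l}^{1/2}\Big(-\frac{\beta\|x\|^2}{2n}\Big)^l\mathrm h_{2l}(\langle\hat x,g\rangle),$$
where the $\mathrm h_j$ are the orthonormal Hermite polynomials. Take an independent spike $x'$ and put $S=\langle x,x'\rangle$.

For $n-d$ samples, the inner product of the two degree-$2l$ components is the $l$th term of the power series of $(1-\beta^2S^2/n^2)^{-(n-d)/2}$. These terms are nonnegative, so ignoring the truncation of $x$ only increases their expectation. The squared norm is therefore at most
$$\sum_{l\le cn/2}\Big(\frac{n-d+cn}{2n^2}\Big)^l\frac{\mathbb ES^{2l}}{l!}.$$

The summands of $S$ are independent, bounded and centered, with variance one. Hence $\mathbb E\cosh(\lambda S)\le e^{(1+\rho/2)n\lambda^2/2}$ for all sufficiently small $|\lambda|$.

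For small $c$ and $l\ge1$, we may take $\lambda^2=2l/((1+\rho/2)n)$. Using $(\lambda S)^{2l}/(2l)!\le\cosh(\lambda S)$ and $(2l)!/l!\le\sqrt2(4l/e)^l$, we obtain
$$\mathbb ES^{2l}/l!\le\sqrt2\,\big((2+\rho)n\big)^l.$$
For $c\le\rho/3$ and large $n$, the $l$th summand is at most $\sqrt2(1-\rho^2/4)^l$. ∎

## D. Proof of Theorem 4

Let $\varphi$ be the standard normal density. We relate $q$ and $u$ by $q=q(u)=\Pr(G>u)$. All decimals below come from the displayed formulas and values of $\varphi$ and $q$. By (2),
$$\|F\|^2-T_t(F)=\max_{\tau\ge0}\Big\{\int\min(F^2,\tau^2)-t\tau^2\Big\}. \tag{9}$$

**Lemma 8.** *For $0\le q<1$, the function*
$$E(q)=\mathbb E\big[(\sqrt q+0.3G)^2;\ G<u\big]=q(1-q)-0.6\sqrt q\,\varphi(u)+0.09\,(1-q-u\varphi(u))$$
*satisfies $E(q)\le0.1133(1+q)$ and $E(q)\le0.143$.*

*Proof.* Put $\omega=\sqrt q+0.3u$ and $\iota=\varphi(u)/\sqrt q$. Differentiation in $q$ gives
$$E'=1-J,\qquad J=q+\omega^2+0.3\iota,\qquad\omega'=\frac{\iota-0.6}{2\varphi(u)} .$$

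| $u$ | 2 | 1.2 | 0.9 | 0.8 | 0.5 | 0 | −0.5 | −1.3 |
|---|---|---|---|---|---|---|---|---|
| $q$ | .0228 | .1151 | .1841 | .2119 | .3085 | .5000 | .6915 | .9032 |
| $\omega$ | .7508 | .6992 | .6990 | .7003 | .7055 | .7071 | .6815 | .5604 |
| $\iota$ | .3580 | .5725 | .6202 | .6294 | .6338 | .5642 | .4234 | .1803 |

The sign of $\iota'$ is that of $2u-\varphi(u)/q$. This expression increases with $u$, because the normal hazard rate has derivative below one. So $\iota$ is unimodal, with its peak between $q(0.8)$ and $q(0.5)$. At the peak, $\iota^2=2u\varphi(u)\le2\varphi(1)$, so $\iota\le0.696$.

It follows that $\omega$ first decreases, then increases on an interval containing $[q(0.9),q(0.5)]$, and then decreases. The endpoint values therefore give the following bounds.

| Range of $q$ | Bound |
|---|---|
| $[q(2),q(1.2)]$ and $[q(1.2),q(0.9)]$ | $J\le0.86$ |
| $[q(0.9),q(0.8)]$ | $J\le0.892$ |
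| $[q(0.8),q(0.5)]$ | $0.89\le J\le q+0.707$ |
| $[q(0.5),q(0)]$ | $J\ge q+0.666$ |
| $[q(0),q(-0.5)]$ and $[q(-0.5),q(-1.3)]$ | $J\ge1$ |

The function $E-0.1133(1+q)$ has derivative $0.8867-J$, and its value at $q(0.8)$ is below $-0.00025$. By the first three rows, it is at most $-0.00025+0.0053\cdot0.028<0$ on $[q(2),q(0.5)]$. For $q\le q(2)$, we have $E\le q+0.09<0.1133$. This proves the first bound up to $q(0.5)$, and hence the second up to $q(0.8)$.

Next, $E(q(0.5))<0.1424$. Integrating the last three rows gives $E\le0.1424+0.026^2/2<0.143$ on $[q(0.8),q(-1.3)]$. For larger $q$, we have $E\le\mathbb E[1+0.09G^2;\ G<-1.3]<0.13$. This proves the second bound, which implies the first for $q\ge q(0.5)$. ∎

### D.1 Lower bounds on $\theta^*$

Fix any decoy and $t>1$. Take $F=Z_j+hs_jG$ with $h=0.3/\sqrt{t-1}$. This is a multiple of some $F_{a,c}$. Write $p_j=\Pr(B_j\neq0)$. Since $\sum_j\pi_jp_j\le1$, the expression in braces in (9) is at most
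$$\sum_j\pi_j\big[\mathbb E_j\min(F^2,\tau^2)-tp_j\tau^2\big].$$

Consider one class, with $\mu=|\mathbb EB|$. Bound the minimum by $\tau^2$ on $\{B\ne0\}$. The bracket is then at most
$$(1-p)\,\mathbb E\min\big((\mu+hsG)^2,\tau^2\big)-(t-1)p\tau^2 .$$
This is nonpositive if $s=0$, because then $\mu=0$ or $p=1$.

If $s>0$, the expression decreases in $p$, and Cauchy–Schwarz gives $p\ge\mu^2/(\mu^2+s^2)$. With $q=(t-1)\mu^2/s^2$, it is at most
$$\frac{t-1}{t-1+q}\Big[\mathbb E\min\big((\mu+hsG)^2,\tau^2\big)-q\tau^2\Big].$$
This is nonpositive for $q\ge1$. For $q<1$, bound the minimum by its first argument on $\{G<u\}$ and by $\tau^2$ elsewhere. The result is $s^2E(q)/(t-1+q)$.

Since $\|F\|^2=(1+h^2)\sum_j\pi_js_j^2$, we conclude that
$$1-\theta^*(t)\le\frac1{1+h^2}\sup_{0\le q<1}\frac{E(q)}{t-1+q}.$$
By Lemma 8, this is at most $0.143/(t-1)$. For $t=2$, it is at most $0.1133/1.09<0.104$.

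For $t=1$, select measure $\pi_jp_j$ from class $j$. The event $\{B=0\}$ carries energy $(1-p)\mu^2\le ps^2$ of $Z$. So the top $p$-fraction of $Z$ carries at least $\max(p,1-p)s^2$.

The top $p$-fraction of $G$ carries energy $T_p(G)$. This is concave and increasing in $p$, with $T_{1/2}(G)>0.9286$. Therefore
$$0.65\max(p,1-p)+0.35\,T_p(G)\ge0.65\qquad(0\le p\le1).$$
Averaging over $F_{1,0}$ and $F_{0,1}$ with these weights proves (c).

### D.2 Upper bounds on $\theta^*$

Take one class of weight $M+1$. Let $B=-(M+1)$ with probability $1/(M+1)$, and $B=0$ otherwise. Then $Z=1$ on measure $M$ and $Z=-M$ on measure $1$.

Up to scale and symmetry, $F_{a,c}$ is $F=Z+\sigma G$ with $\sigma\ge0$, or the limit $F=G$. Its energy is $(M+1)(M+\sigma^2)$. Define
$$L_1(x)=\mathbb E(G-x)_+=\varphi(x)-xq(x),\qquad L_2(x)=\mathbb E(G-x)_+^2=q(x)-xL_1(x).$$
For $u>0$ and $\tau=1+u\sigma$, splitting at $1+\sigma G=\pm\tau$ gives
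$$\mathbb E\min\big((1+\sigma G)^2,\tau^2\big)-q\tau^2=\Psi_q(\sigma)-D_q(\sigma), \tag{10}$$
where
$$\Psi_q=1-q-2\varphi(u)\sigma+(1-q-u\varphi(u))\sigma^2,$$
$$D_q=2\tau\sigma L_1(u+2/\sigma)+\sigma^2L_2(u+2/\sigma).$$
The term $D_q$ increases with $\sigma$. We also use that $|z+\sigma G|$ stochastically dominates $|\sigma G|$ for every real $z$.

**Part (a).** Take $M=5$ and $q=1/5$, so that $u\approx0.84162$. Since $\tau^2-f^2\le2\tau(\tau-f)$ for every real $f$,
$$\mathbb E\min\big((5+\sigma G)^2,\tau^2\big)\ge\tau^2-D',\qquad D'=2\tau\sigma L_1(4/\sigma-u).$$
The term $D'$ also increases with $\sigma$. By (9) and (10),
$$\|F\|^2-T_2(F)-0.103\|F\|^2\ \ge\ (0.91-2.8\sigma+2.2\sigma^2)-(5D_{1/5}+D').$$
The right side is positive on $[0,2.6]$:

| Interval for $\sigma$ | $[0,1]$ | $[1,1.4]$ | $[1.4,1.8]$ | $[1.8,2.2]$ | $[2.2,2.6]$ |
|---|---|---|---|---|---|
| Lower bound on the quadratic | 0.019 | 0.31 | 1.30 | 2.99 | 5.39 |
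| Upper bound on $5D_{1/5}+D'$ at the right end | 0.016 | 0.21 | 0.91 | 2.5 | 4.9 |

For $\sigma\ge2.6$, stochastic domination gives
$$\|F\|^2-T_2(F)\ge6\sigma^2\big(1-T_{1/3}(G)\big)\ge6\cdot0.183\,\sigma^2>0.103\|F\|^2 .$$
For $F=G$, the remaining fraction of the energy exceeds $0.183$. Compactness of the circle gives $\theta^*(2)<0.897$.

**Part (b).** Take $M=4t$ and $q=1/4$, so that $u\approx0.67449$. Let $W(\sigma)$ be the energy of the smallest three quarters of $|1+\sigma G|$. Removing measure $t$ removes at most a quarter of the set $\{Z=1\}$. Hence $\|F\|^2-T_t(F)\ge MW(\sigma)$.

By (9) and (10), $W\ge\Psi_{1/4}-D_{1/4}$. This is at least $0.5614-0.0046$ on $[0,1]$, and at least $0.650-0.064$ on $[1,1.5]$. Stochastic domination gives $W\ge0.276\sigma^2$ for all $\sigma$.

Together these show that $W\ge\max\{0.556,\ 0.276\sigma^2\}$. Therefore
$$1-\frac{T_t(F)}{\|F\|^2}\ge\frac{0.556\,M}{(M+1)(M+2.02)}\ge\frac{0.556}{M+4}=\frac{0.139}{t+1}.$$
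The case $F=G$ follows by continuity. ∎
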